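# Competing against Every Segmentation via Hints of Unknown Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

In online linear optimization over the unit ball, hints that correlate with the costs make logarithmic regret possible. Bhaskara and Munagala showed that this benefit extends to comparators with $L$ switches. Given the correlation parameter $\alpha$, their regret is $O((1+L)\alpha^{-1}\sqrt{1+B}\log^2T)$ when $B$ hints are bad. We give an algorithm with no parameters, and the same running time, whose regret is

$$O\Big(\sum_j\min\Big\{\sqrt{n_j},\ \frac{\log(e+\alpha_j^2n_j)}{\alpha_j}+\sqrt{B_j/\alpha_j}\Big\}\Big)$$

for all segmentations of time simultaneously. Here segment $j$ has length $n_j$, its own correlation parameter $\alpha_j$, and $B_j$ bad hints. We prove a matching lower bound for every choice of these numbers, even for a learner that is told all of them. The same algorithm improves the known regret bound on individual intervals. It also handles many hints per round, and hints that are correlated with the costs only in expectation.

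## 1 Introduction

In online linear optimization (OLO), a learner repeatedly picks a point in a convex set and then pays a linear cost. Over $T$ rounds, its worst-case regret against the best fixed point is of order $\sqrt T$ [17, 1].

Side information can reduce this substantially. Suppose that the domain is the unit ball and that, before each round, the learner sees a *hint* that is $\alpha$-correlated with the coming cost. The regret then becomes logarithmic in $T$ [12, 10]. If $B$ of the hints fail this condition, regret $O(\alpha^{-1}\log T+\sqrt{B\log T/\alpha})$ is still possible [3, 4].

Bhaskara and Munagala [6] considered comparators that switch $L$ times, and proved the bound $O((1+L)\alpha^{-1}\sqrt{1+B}\log^2T)$. They left two questions open. One is whether the algorithm needs to know $\alpha$. The other is whether $L\sqrt B$ can be lowered to $L+\sqrt{LB}$, up to logarithms.

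Even an optimal bound in terms of $T,L,\alpha$ and $B$ has a weakness, because the quality of the hints may change along with the environment. Suppose the hints are useless for the first $T/2$ rounds, during which the comparator is fixed. Suppose they are $\frac12$-correlated afterwards, while the comparator makes $\sqrt T$ evenly spaced switches. The best guarantee in terms of the four global parameters is of order $T^{3/4}$. A learner that knew this structure would pay only $O(\sqrt T\log T)$. This leads to our question:

> Can one algorithm do as well as a learner that is told when the comparator switches and how good the hints are between consecutive switches?

### 1.1 Our Results

We show that it can, up to an absolute constant factor. Theorem 1 gives the upper bound in the abstract, and Theorem 11 gives the matching lower bound. As a special case, the minimax regret against $S-1$ switches is

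$$\Theta\Big(\min\Big\{\sqrt{ST},\ \frac S\alpha\log\Big(e+\frac{\alpha^2T}{S}\Big)+\sqrt{\frac{SB}{\alpha}}\Big\}\Big),$$

and it is attained without knowing $T,S,\alpha$ or $B$. This answers both questions of [6].

The algorithm has three further guarantees.

First, with $K$ hints per round, each segment may use its own convex combination of the hints, at an extra cost of $\sqrt{\log K}/\alpha_j$. This term is optimal for $K\ge\alpha_j^{-9}$. For a single segment, [4] gave an upper bound of $\sqrt{\log T\log K}/\alpha$ and a lower bound of $\sqrt{\log K/\alpha}$ for this term.

Second, the regret on any one interval depends only on the bad hints inside that interval (Theorem 3). The interval bound of [6] also counts all earlier bad hints.

Third, the hints need only be good in conditional expectation (Theorem 10). The regret per switch can thus stay logarithmic when almost half of the hints are bad.

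**Other Related Work.** Without hints, the RESET algorithm of Pasteris, Hicks, Mavroudis and Herbster [15] has regret $O(\sum_j\sqrt{n_j})$ for all segmentations. We take from it the goal of simultaneous optimality, the use of nested convex combinations, and the idea of charging blocks of time to segments. For losses with a common strong convexity parameter, the IRESET algorithm of Yang et al. obtains $O(\sum_j\log^2 n_j)$; see [16], which also derives path-length bounds from switching bounds.

Several of our other ingredients also come from earlier work. The quadratic surrogate loss and the step along the hint are from [3]. Learning how much to rely on a hint appears in [8, 5]. Our weighting scheme builds on fixed share [14] and on dyadic restarts [13, 9, 11], and its linear update is the Prod update of [7]. The main new ingredient is a rule that splits each cost among learners at different scales. Each learner accepts only as much of the cost as the hints allow it to handle with logarithmic regret.

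## 2 Preliminaries

We write $\mathbb B$ for the Euclidean unit ball in $\mathbb R^d$, and $z_+=\max(z,0)$. For a per-round quantity $v_t$, we write $v(J)=\sum_{t\in J}v_t$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.1 Online linear optimization with hints

In round $t$, the learner sees hints $h_{t,1},\dots,h_{t,K}\in\mathbb B$, plays $x_t\in\mathbb B$, and then sees a cost $c_t\in\mathbb B$. The setting of [6] is $K=1$.

**Switching regret.** The regret on an interval $I$ is

$$R(I)=\max_{u\in\mathbb B}\sum_{t\in I}\langle c_t,x_t-u\rangle .$$

A *segmentation* is a partition of $[T]$ into intervals $I_j$, called segments. The regret against $L<T$ switches is the maximum of $\sum_jR(I_j)$ over segmentations with $L+1$ segments.

**Hint quality.** Let $\alpha\in(0,1]$. A hint $h$ is *bad* in round $t$ if $\langle c_t,h\rangle<\alpha\|c_t\|^2$. For a probability vector $\lambda$, let $h_t(\lambda)=\sum_i\lambda_ih_{t,i}$. Let $B_I(\alpha)$ be the minimum over $\lambda$ of the number of rounds in $I$ where $h_t(\lambda)$ is bad. Our upper bounds use the finer quantity

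$$Z_I(\alpha)=\min_\lambda\sum_{t\in I}\big(\alpha\|c_t\|^2-\langle c_t,h_t(\lambda)\rangle\big)_+\ \le\ 2B_I(\alpha).$$

They are stated in terms of

$$\Phi(n,\alpha,Z)=\min\Big\{\sqrt n,\ \frac{\log(e+\alpha^2n)+\sqrt{\log K}}{\alpha}+\sqrt{\frac Z\alpha}\Big\}.$$

### 2.2 Gradient descent

We use two standard bounds for projected gradient descent on convex losses $f_t$ over $\mathbb B$ [17, 2]. With constant step size $1/\theta$ and iterates $y_t$, the regret on every interval $J$ is at most

$$2\theta+\frac1{2\theta}\sum_{t\in J}\|\nabla f_t(y_t)\|^2. \tag{1}$$

Next, suppose that $f_t$ is $\sigma_t$-strongly convex and $\|\nabla f_t\|^2\le4\theta\sigma_t$ on $\mathbb B$. Start from $z$ in the first round of $J$, and use step sizes $1/(\kappa+\sum_{s\in J,s\le t}\sigma_s)$ with $\kappa>0$. Then the regret on $J$ against $u\in\mathbb B$ is at most

$$\frac\kappa2\|z-u\|^2+2\theta\log\Big(1+\frac{\sigma(J)}\kappa\Big). \tag{2}$$

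## 3 Switching Regret for Every Segmentation

**Theorem 1.** *Algorithm 1 is deterministic, has no parameters, and takes time $O(Kd\log^2(t+1))$ in round $t$. For every input, every $T$, every segmentation $(I_j)$ of $[T]$ and all $\alpha_j\in(0,1]$, it satisfies*

$$\sum_jR(I_j)\le C\sum_j\Phi\big(|I_j|,\alpha_j,Z_{I_j}(\alpha_j)\big).$$

**Tightness.** Section 5 gives a matching lower bound for each segmentation. Specializing both bounds yields the following.

**Corollary 2.** *Let $K=1$, $d\ge2$ and $S=L+1\le T$. Over inputs with $B_{[T]}(\alpha)\le B$, the minimax regret against $L$ switches is*

$$\Theta\Big(\min\Big\{\sqrt{ST},\ \frac S\alpha\log\Big(e+\frac{\alpha^2T}{S}\Big)+\sqrt{\frac{SB}{\alpha}}\Big\}\Big).$$

*Algorithm 1 attains this rate for all $T,L,\alpha,B$ at once.*

Theorem 1 bounds a sum over segments. We can also control each interval separately.

**Theorem 3.** *Let $\Lambda=\log(eT)$. For every interval $I\subseteq[T]$ and every $\alpha\in(0,1]$, Algorithm 1 satisfies*

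$$R(I)\le C\min\Big\{\sqrt{|I|\Lambda},\ \frac{\Lambda+\sqrt{\Lambda\log K}}{\alpha}+\sqrt{\frac{Z_I(\alpha)\Lambda}{\alpha}}\Big\}.$$

### 3.1 A cascade of learners

The algorithm has levels $k=0,1,2,\dots$, and level $k$ works at scale $\theta=2^k$. In round $t$, level $k$ is offered a fraction $\omega_t^k$ of the cost. It accepts a proportion $s_t^k\in[0,1]$ of this offer and passes the rest upward:

$$\omega_t^0=1,\qquad a_t^k=s_t^k\omega_t^k,\qquad \omega_t^{k+1}=\omega_t^k-a_t^k .$$

**Blocks.** The *mass* of round $t$ is $v_t^0=1$ at level $0$, and $v_t^k=\omega_t^k\|c_t\|^2$ at level $k\ge1$. Thus $v_t^{k+1}\le v_t^k\le1$.

Each level partitions time into blocks. The $0$-blocks are single rounds. For $k\ge1$, a $k$-block is formed by merging consecutive $(k-1)$-blocks until their total $v^k$-mass is at least $4^k$. By induction, every $k$-block $J$, finished or not, satisfies

$$v^k(J)\le2\cdot4^k. \tag{3}$$

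Level $k$ is *idle* during its first block, with $s_t^k=0$ and output $x_t^k=0$. Afterwards it is *active*. All levels above an idle level are idle.

**Components of a level.** On becoming active, a level starts three components. We omit the superscript $k$ when the level is clear.

- The *tracker* proposes a point $y_t\in\mathbb B$.
- The *trend* $o_t\in\mathbb B$ is projected gradient descent, started at $0$ with step size $1/\theta$, on the losses $o\mapsto-\omega_t^{k+1}\langle c_t,o\rangle$.
- The *bank* holds a strictly positive probability vector $\mu_t$ over $K+3$ options. One option is *cash*. The others are the *directions* $h_{t,1},\dots,h_{t,K}$, $o_t$ and $x_t^{k+1}$.

Section 3.2 specifies the tracker and the bank. Both $y_t$ and $\mu_t$ depend only on rounds before $t$.

---

**Algorithm 1** (Cascade). In round $t$:

1. Receive the hints.
2. For each active level $k$, from the highest to the lowest:
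   - Set $w_t=(1-\|y_t\|^2)/2$ and $r_t=3(1-\mu_t(\text{cash}))$.
   - Let $q_t$ be the average of the directions, with weights proportional to $\mu_t$.
   - Set
   $$s_t^k=\frac{r_t}{r_t+w_t},\qquad p_t^k=y_t-w_tq_t,\qquad x_t^k=s_t^kp_t^k+(1-s_t^k)x_t^{k+1}.$$
3. Play $x_t=x_t^0$ and receive $c_t$.
4. Update the blocks and the components of all active levels.

---

Since $w_t\le1-\|y_t\|$, all these points lie in $\mathbb B$. Unrolling the recursion gives $x_t=\sum_ka_t^kp_t^k$, where the sum is over active levels. The proportion $s_t^k$ is chosen so that

$$a_t^kw_t=\omega_t^{k+1}r_t. \tag{4}$$

**Outline.** On the cost that its level accepts, the tracker has logarithmic regret plus a debt of $a_tw_t\|c_t\|^2/\theta$ per round. The step along $-q_t$ is meant to repay this debt. If it fails to, the bank moves to cash and the level accepts less.

By (4), the net gain from the step equals the gain from a bet on the cost that is passed upward. The bank's guarantee therefore tells us about that remaining cost. If the hints are good, then either little mass is passed upward or the level makes a profit that pays for it.

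### 3.2 The tracker and the bank

Both components use the following weighting scheme.

**The weighting scheme.** The scheme starts in some round $t_0$. It has options $g$, with prior probabilities $\pi_g>0$. Each option has a *grid*, which is a partition of the rounds $t\ge t_0$ into consecutive *cells* numbered $0,1,2,\dots$. The end of a cell is known when it occurs. A *piece of rank $l$* is the union of the cells $i2^l,\dots,(i+1)2^l-1$, for some $i\ge0$.

An *account* is a triple $(g,Q,Q^-)$ in which $Q$ is a piece of the grid of $g$ and one of the following holds:

- $Q^-$ is a piece that ends just before $Q$, and their ranks differ by at most one;
- $Q^-=\emptyset$ and $Q$ has rank $0$.

The account is open during $Q$. In each round, the weight of every open account is multiplied by a positive factor. Let $\bar\phi_t$ be the weighted average of these factors, and let $W_t$ be the total weight after the multiplication. Before round $t$, weight moves as follows.

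1. Each account $(g,Q,\cdot)$ that has just ended sends a quarter of its weight to each of the at most three accounts $(g,Q',Q)$. It sends another quarter to a pool.
2. The pool receives an additional $W_{t-1}/t^2$. For $t=t_0$, we instead set both the pool and $W_{t_0-1}$ to $1$.
3. Each account $(g,Q,\emptyset)$ that starts in round $t$ receives a $\pi_g$ fraction of the pool.

Unassigned weight is discarded, and accounts of weight zero are ignored. Every option always has positive weight, since an account can always be continued at the same rank.

For $H=[t_1,t_2]$ with $t_1\ge t_0$, let $\chi(H)=0$ if $t_1=t_0$, and $\chi(H)=\log t_1$ otherwise.

**Lemma 4.** *(Proof in Appendix A.) Partition $H$ into intervals $J$, each consisting of $m_J$ cells of the grid of an option $g_J$. The last cell may be cut off at $t_2$. Each $J$ can be tiled by at most $6(1+\log_2m_J)$ pieces $Q_1,Q_2,\dots$ such that every $(g_J,Q_i,Q_{i-1})$ is an account, where $Q_0=\emptyset$. If $\phi_t$ is the factor of the account in this family that is open in round $t$, then*

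$$\sum_{t\in H}\log\bar\phi_t\ge\sum_{t\in H}\log\phi_t-\sum_J\Big(\log\frac1{\pi_{g_J}}+C\log(1+m_J)\Big)-2\chi(H).$$

For the analysis, fix a horizon $T$ and cut off all blocks at $T$. Fix a level $k$, with $\theta=2^k$ and first active round $t_0$. A *run* is a union of consecutive $k$-blocks, none of which is the first block. For a partition $\mathcal P$ of a run $H$ into runs $J$ of $m_J$ blocks each, define

$$\operatorname{len}(\mathcal P)=\chi(H)+\sum_{J\in\mathcal P}\log(1+m_J).$$

**The tracker.** Its losses are

$$f_t(y)=a_t\langle c_t,y\rangle-\frac{\sigma_t}2(1-\|y\|^2),\qquad \sigma_t=\frac{a_t\|c_t\|^2}{\theta}.$$

Every account proposes a point $y$ and receives the factor $\exp(-f_t(y)/(4\theta))$. The output $y_t$ is the weighted average of the proposals. There are two options, each with prior $1/2$.

- *Plain.* The cells are the $k$-blocks. All accounts follow one common copy of gradient descent on the $f_t$, with step size $1/\theta$.
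- *Warm.* A cell is formed by merging $k$-blocks until the sum of their $\sigma_t$ is at least $\theta$. Let $z_Q$ minimize $\sum_{t\in Q}f_t$ over $\mathbb B$, and let $z_\emptyset=0$. An account on a piece $Q$ of rank $l$ runs the method in (2) from $z_{Q^-}$, with $\kappa=2^l\theta/8$.

**Lemma 5.** *(Proof in Appendix A.) For every partition $\mathcal P$ of a run into runs, and all $u_J\in\mathbb B$,*

$$\sum_{J\in\mathcal P}\sum_{t\in J}\big(f_t(y_t)-f_t(u_J)\big)\le C\theta\operatorname{len}(\mathcal P).$$

**The bank.** All options use the $k$-blocks as cells. Each hint has prior $1/(4K)$, and the other three options have prior $1/4$ each. The vector $\mu_t$ lists the fraction of the weight held by each option. Cash accounts have factor $1$. An account with direction $g_t$ has factor

$$1+\frac{\omega_t^{k+1}}{4\theta}\Big(\langle c_t,g_t\rangle-\frac{\|c_t\|^2}\theta\Big). \tag{5}$$

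We measure the gains available to the bank by

$$G(J,g)=\sum_{t\in J}\omega_t^{k+1}\Big(\langle c_t,g_t\rangle-\frac{2\|c_t\|^2}{\theta}\Big),$$

$$\Gamma_k(J)=\Big(\max_iG(J,h_i)-4\theta\log K\Big)_+,\qquad \Delta_k(J)=G(J,o)_++G(J,x^{k+1})_+ .$$

The next lemma is the central guarantee for a level. It makes no assumption about the hints.

**Lemma 6.** *Let $\mathcal P$ and $\mathcal P'$ be partitions of the same run $H$ into runs, and let $u_J\in\mathbb B$. Then*

$$\sum_{J\in\mathcal P}\Big(\sum_{t\in J}a_t\langle c_t,p_t-u_J\rangle+\Gamma_k(J)\Big)+\sum_{J\in\mathcal P'}\Delta_k(J)\le C\theta\big(\operatorname{len}(\mathcal P)+\operatorname{len}(\mathcal P')\big).$$

*Proof.* Let $\bar\phi_t$ be the bank's average factor. By (5), the definition of $r_t$, and (4),

$$12\theta(\bar\phi_t-1)=\omega_t^{k+1}r_t\Big(\langle c_t,q_t\rangle-\frac{\|c_t\|^2}\theta\Big)=a_tw_t\langle c_t,q_t\rangle-\sigma_tw_t .$$

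It follows that

$$a_t\langle c_t,p_t\rangle=f_t(y_t)-12\theta(\bar\phi_t-1)\le f_t(y_t)-12\theta\log\bar\phi_t .$$

We also have $f_t(u)\le a_t\langle c_t,u\rangle$ on $\mathbb B$. Writing $X=4\theta\sum_{t\in H}\log\bar\phi_t$, Lemma 5 gives

$$\sum_{J\in\mathcal P}\sum_{t\in J}a_t\langle c_t,p_t-u_J\rangle\le C\theta\operatorname{len}(\mathcal P)-3X. \tag{6}$$

The factor (5) equals $1+z$ with $|z|\le\omega_t^{k+1}\|c_t\|/(2\theta)\le1/2$. In this range $\log(1+z)\ge z-z^2$. So the logarithms of the factors of direction $g$ sum to at least $G(J,g)/(4\theta)$ over $J$.

Apply Lemma 4 to $\mathcal P$, choosing the best hint on $J$ if $\Gamma_k(J)>0$ and cash otherwise. This gives

$$X\ge\sum_{J\in\mathcal P}\Gamma_k(J)-C\theta\operatorname{len}(\mathcal P).$$

In the same way, for each of $g=o$ and $g=x^{k+1}$,

$$X\ge\sum_{J\in\mathcal P'}G(J,g)_+-C\theta\operatorname{len}(\mathcal P').$$

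Substitute these three bounds for the three copies of $X$ in (6). ∎

We now relate the gains to the cost that is passed upward.

**Lemma 7.** *Let $J$ be a run and let $V=v^{k+1}(J)$.*

1. *For every $u\in\mathbb B$, both $-\sum_{t\in J}\omega_t^{k+1}\langle c_t,u\rangle$ and $\sum_{t\in J}\omega_t^{k+1}\langle c_t,x_t^{k+1}-u\rangle$ are at most $\Delta_k(J)+2\theta+5V/\theta$. If $J$ lies inside one $(k+1)$-block, this is at most $\Delta_k(J)+42\theta$.*
2. *If $J\subseteq I$ and $\theta\ge8/\alpha$, then $\Gamma_k(J)\ge5V/\theta-Z_I(\alpha)-4\theta\log K$.*

*Proof.* Apply (1) to the trend, with comparator $-u$:

$$-\sum_{t\in J}\omega_t^{k+1}\langle c_t,u\rangle\le\sum_{t\in J}\omega_t^{k+1}\langle c_t,o_t\rangle+2\theta+\frac V{2\theta}=G(J,o)+2\theta+\frac{5V}{2\theta}.$$

Also $\sum_{t\in J}\omega_t^{k+1}\langle c_t,x_t^{k+1}\rangle=G(J,x^{k+1})+2V/\theta$. Inside one $(k+1)$-block, (3) gives $V\le8\theta^2$. This proves part 1.

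For part 2, let $\lambda$ attain $Z_I(\alpha)$. Since $\omega_t^{k+1}\in[0,1]$,

$$\sum_i\lambda_iG(J,h_i)\ge(\alpha-2/\theta)V-Z_I(\alpha)\ge5V/\theta-Z_I(\alpha).\qquad∎$$

### 3.3 Combining the levels

For an interval $I\subseteq[T]$, let $I^k$ be the union of the $k$-blocks contained in $I$, excluding the first $k$-block of the input. It is a run or is empty, and $I^{k+1}\subseteq I^k$. Note that $\Gamma_k(\emptyset)=0$.

The interval $I$ meets at most two $k$-blocks outside $I^k$. Consequently, $I^k\setminus I^{k+1}$ consists of at most two runs of level $k$, each inside a single $(k+1)$-block. We call these the *margins* of $I$ at level $k$. Define

$$\Psi(I)=\sum_{k\ge0}2^k\log\big(1+v^k(I)/4^k\big).$$

**Lemma 8.** *Every segmentation satisfies*

$$\sum_jR(I_j)\le1+C\sum_j\Psi(I_j)-\sum_j\sum_k\Gamma_k(I_j^k).$$

*Proof.* Let $u_t$ be the best comparator for the segment containing $t$. Set $u_t^k=u_t$ if $t\in\bigcup_jI_j^k$, and $u_t^k=0$ otherwise. In particular, $u_t^k=0$ when level $k$ is idle. Since $a_t^k=\omega_t^k-\omega_t^{k+1}$, summation by parts gives

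$$\langle c_t,x_t-u_t^0\rangle=\sum_{k\text{ active}}\Big(a_t^k\langle c_t,p_t^k-u_t^k\rangle-\omega_t^{k+1}\langle c_t,u_t^k-u_t^{k+1}\rangle\Big). \tag{7}$$

We have $u_t^0=u_t$ for $t\ge2$. So replacing $u_t$ by $u_t^0$ changes the regret by at most $1$.

Fix a level $k$ that is active by round $T$, and let $H$ be its set of active rounds, so that $\chi(H)=0$. Let $\mathcal P$ consist of the nonempty runs $I_j^k$, together with each leftover block of $H$ on its own. Obtain $\mathcal P'$ by splitting each $I_j^k$ into its margins and $I_j^{k+1}$. Put

$$\rho_j=v^k(I_j)/4^k,\qquad A_k=\sum_j\log(1+\rho_j).$$

We claim that

$$\operatorname{len}(\mathcal P)+\operatorname{len}(\mathcal P')\le CA_k. \tag{8}$$

Every finished block has mass at least $4^k$, and only the last block can be unfinished. The first block is finished, so $\sum_j\rho_j\ge1$ and $A_k\ge\log2$. The run $I_j^k$ contains at most $\rho_j$ finished blocks. Hence these runs and their parts contribute at most $CA_k$ to (8).

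For each finished leftover block, the numbers $\min(1,\rho_j)$ sum to at least $1$ over the segments that meet it. Each segment meets at most two leftover blocks. There are therefore at most $1+2\sum_j\min(1,\rho_j)\le CA_k$ leftover blocks. This proves (8). It also follows that there are at most $CA_k$ margins.

Now sum the level-$k$ term of (7) over $t$. The comparator $u_t^k$ is constant on each member of $\mathcal P$. The difference $u_t^k-u_t^{k+1}$ is constant on each margin and zero elsewhere. By part 1 of Lemma 7, a margin $J$ contributes at most $\Delta_k(J)+42\cdot2^k$ through the second term of (7). By Lemma 6 and (8), level $k$ contributes in total at most

$$C2^kA_k-\sum_j\Gamma_k(I_j^k).$$

Summing over $k$ proves the lemma. ∎

Let $k(\alpha)$ be the integer with $8/\alpha\le2^{k(\alpha)}<16/\alpha$.

**Lemma 9.** *Let $k=k(\alpha)$, $\theta=2^k$, $V=v^{k+1}(I^k)$ and $Z\ge0$. Put*

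$$F=(5V/\theta-Z-8\theta\log K)_+ .$$

*For every $C_0>0$ there is a $C_1$, depending only on $C_0$, such that $C_0\Psi(I)-F\le C_1\Phi(|I|,\alpha,Z)$.*

*Proof.* Let $n=|I|$. For every $U\ge0$,

$$\sum_{l\ge0}2^l\log(1+U/4^l)\le2\int_0^\infty\log(1+U/x^2)\,dx\le C\sqrt U. \tag{9}$$

Taking $U=n$ gives $\Psi(I)\le C\sqrt n$, which is the first bound in $\Phi$.

For the second bound, the levels $l\le k$ contribute to $\Psi(I)$ at most

$$\sum_{l\le k}2^l\big(\log(1+n/\theta^2)+(k-l)\log4\big)\le\frac{C\log(e+\alpha^2n)}\alpha .$$

For $l>k$, (3) gives $v^l(I)\le v^{k+1}(I)\le V+4\theta^2$. Moreover, $V\le\theta(Z+8\theta\log K+F)$. By (9), these levels contribute at most

$$C\big(\theta+\sqrt{\theta Z}+\theta\sqrt{\log K}+\sqrt{\theta F}\big).$$

Finally, $C'\sqrt{\theta F}-F\le C'^2\theta/4$ for every $C'$, and $\theta<16/\alpha$. ∎

*Proof of Theorem 1.* Let $F_j$ be the quantity in Lemma 9 for $I_j$, $\alpha_j$ and $Z=Z_{I_j}(\alpha_j)$. By part 2 of Lemma 7, $\Gamma_k(I_j^k)\ge F_j$ for $k=k(\alpha_j)$. All the other terms $\Gamma_k$ are nonnegative, so Lemma 8 gives

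$$\sum_jR(I_j)\le1+\sum_j\big(C\Psi(I_j)-F_j\big).$$

The regret bound follows from Lemma 9 and $\Phi\ge1$.

For the running time, level $k$ is active in round $t$ only if $4^k<t$. All idle levels $k\ge1$ have seen the same masses, so one counter serves them all. An open account of rank $l\ge1$ follows a finished piece of rank at least $l-1$, so $2^{l-1}<t$. There are at most four open accounts for each option and rank. The point $z_Q$ is the projection of $-\sum_{t\in Q}a_tc_t/\sigma(Q)$ onto $\mathbb B$, and is computed from running sums. Each of the $O(\log(t+1))$ active levels thus takes time $O(Kd\log(t+1))$. ∎

*Proof of Theorem 3.* Let $u$ attain $R(I)$, and define

$$R_k=\sum_{t\in I^k}\omega_t^k\langle c_t,x_t^k-u\rangle,\qquad V_k=v^{k+1}(I^k).$$

Then $R(I)\le1+R_0$. The definition of $x_t^k$ gives

$$R_k=\sum_{t\in I^k}a_t^k\langle c_t,p_t^k-u\rangle+\sum_{t\in I^k}\omega_t^{k+1}\langle c_t,x_t^{k+1}-u\rangle .$$

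Apply Lemma 6 with $\mathcal P=\{I^k\}$, together with part 1 of Lemma 7. For $\mathcal P'$, take either the margins and $I^{k+1}$, or $\{I^k\}$ itself. All these partitions have $\operatorname{len}$ at most $C\Lambda$, so

$$R_k\le C2^k\Lambda-\Gamma_k(I^k)+\min\{R_{k+1},\,5V_k/2^k\}.$$

This also holds if $I^k$ is empty. Iterating, we get for every $k$

$$R(I)\le C2^k\Lambda+5V_k/2^k-\sum_{l\le k}\Gamma_l(I^l). \tag{10}$$

If $|I|\ge\Lambda$, use $V_k\le|I|$ and take $2^k$ within a factor of two of $\sqrt{|I|/\Lambda}$. If $|I|<\Lambda$, use $R(I)\le2|I|$. This proves the first bound.

For the second, let $k_0=k(\alpha)$, $\theta=2^{k_0}$ and $U=\theta(Z_I(\alpha)+4\theta\log K)$. For $k\ge k_0$ we have $V_k\le V_{k_0}$. Part 2 of Lemma 7 then gives $5V_k/2^k\le U/2^k+\Gamma_{k_0}(I^{k_0})$. In (10), take the least $k\ge k_0$ with $4^k\Lambda\ge U$. We obtain $R(I)\le C(\theta\Lambda+\sqrt{U\Lambda})$, as required. ∎

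## 4 Switching Regret with Random Hints

Suppose that $h_t=c_t$ with probability $(1+\alpha)/2$, and $h_t=-c_t$ otherwise. For small $\alpha$ almost half of the hints are bad, although each is $\alpha$-correlated in expectation. Algorithm 1 benefits from such hints without any change.

Let $(\mathcal F_t)$ be a filtration for which the hints and the cost of round $t$ are $\mathcal F_t$-measurable. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$, and define

$$\bar Z_I(\alpha)=\min_\lambda\sum_{t\in I}\Big(\mathbb E_t\big[\alpha\|c_t\|^2-\langle c_t,h_t(\lambda)\rangle\big]\Big)_+ .$$

In the example above, $\bar Z_I(\alpha)=0$.

**Theorem 10.** *For every $T$ there is a random variable $M$ with $\mathbb EM\le0$ such that, almost surely, for all segmentations and all $\alpha_j\in(0,1]$,*

$$\sum_jR(I_j)\le M+C\sum_j\Phi\big(|I_j|,\alpha_j,\bar Z_{I_j}(\alpha_j)\big).$$

*Proof.* Fix $k\ge3$ and $\theta=2^k$. The fraction $\omega_t^{k+1}$ depends only on rounds before $t$. Define

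$$Y_{t,i}=\omega_t^{k+1}\Big(\langle c_t,h_{t,i}\rangle-\frac{7\|c_t\|^2}\theta\Big),\qquad \bar Y_{t,i}=\omega_t^{k+1}\,\mathbb E_t\Big[\langle c_t,h_{t,i}\rangle-\frac{8\|c_t\|^2}\theta\Big].$$

We have $|Y_{t,i}|\le2\omega_t^{k+1}\|c_t\|$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get

$$\mathbb E_t\exp\big((\bar Y_{t,i}-Y_{t,i})/(4\theta)\big)\le1 .$$

For the analysis only, run a second copy of the bank's weighting scheme. In this copy, hint $i$ has the exponential above as its factor, and the other options have factor $1$. Let $M_k$ be the sum of the logarithms of its average factors over the active rounds up to $T$. Its weights in round $t$ are $\mathcal F_{t-1}$-measurable, so Jensen's inequality gives $\mathbb EM_k\le0$. Set $M=\sum_{k\ge3}2^{k+2}M_k$. Only the terms with $4^k<T$ can be nonzero.

Now fix a segmentation and the $\alpha_j$. Let $F_j$ be the quantity in Lemma 9 with $Z=\bar Z_{I_j}(\alpha_j)$. Consider a segment with $k(\alpha_j)=k$ and $F_j>0$, so that $I_j^k$ is nonempty. Since $8/\theta\le\alpha_j$, averaging over the minimizing $\lambda$ gives a hint $i_j$ with

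$$\sum_{t\in I_j^k}\bar Y_{t,i_j}\ge-\bar Z_{I_j}(\alpha_j).$$

Together with $G(J,h_i)=5v^{k+1}(J)/\theta+\sum_{t\in J}Y_{t,i}$, this yields

$$\Gamma_k(I_j^k)\ge F_j-\Big(\sum_{t\in I_j^k}(\bar Y_{t,i_j}-Y_{t,i_j})-4\theta\log K\Big).$$

Apply Lemma 4 to the second copy, with the partition $\mathcal P$ from the proof of Lemma 8. Choose hint $i_j$ on these runs and cash elsewhere. By (8), the expressions in parentheses sum to at most $4\theta M_k+C\theta A_k$. Summing over $k$,

$$\sum_j\sum_k\Gamma_k(I_j^k)\ge\sum_jF_j-M-C\sum_j\Psi(I_j).$$

Lemmas 8 and 9 complete the proof. ∎

## 5 Lower Bounds

**Theorem 11.** *Let $d\ge2$. Fix a segmentation $(I_j)$, numbers $\alpha_j\in(0,1]$ and integers $B_j\ge0$. Suppose that $K=1$, or that each $j$ satisfies $K\ge\alpha_j^{-9}$ or $|I_j|\ge\alpha_j^{-3}$. There is a distribution over inputs, all with $B_{I_j}(\alpha_j)\le B_j$ for every $j$, on which every algorithm has*

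$$\mathbb E\sum_jR(I_j)\ge c\sum_j\Phi(|I_j|,\alpha_j,B_j).$$

*Proof.* We draw the segments independently, so it suffices to treat one segment $[n]$ with parameters $\alpha$ and $B$. Write $c_{1:t}=c_1+\dots+c_t$, so that

$$R([n])=\sum_t\langle c_t,x_t\rangle+\|c_{1:n}\|.$$

Let $e_1,e_2$ be orthonormal, and let $\epsilon_t$ be independent uniform signs. We give one instance for each of the three terms in $\Phi$, and use the one with the largest bound. In the first two instances, all $K$ hints coincide.

*The logarithmic term.* We combine the orthogonal steps of [1] with the $\Omega(1/\alpha)$ instance of [4]. Let $h_1=e_1$, and for $t>1$ let $h_t$ be the unit vector along $c_{1:t-1}$. With $h_t^\perp$ a unit vector orthogonal to $h_t$, set

$$c_t=\tfrac12(\alpha h_t+\epsilon_th_t^\perp).$$

Every hint is good, and the learner's expected cost is at least $-\alpha/2$ per round. The norms $N_t=\|c_{1:t}\|$ satisfy $N_t^2=(N_{t-1}+\alpha/2)^2+1/4$. By induction, $N_t\le(\alpha t+\sqrt t)/2$. Therefore

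$$N_t-N_{t-1}-\frac\alpha2\ge\frac1{8N_t}\ge\frac18\min\Big\{\frac1{\sqrt t},\frac1{\alpha t}\Big\}.$$

Summing over $t$, the expected regret is at least $c\min\{\sqrt n,\ \alpha^{-1}\log(e+\alpha^2n)\}$.

*The bad hints.* Let $B\ge1$ and $m=\min\{n,\lceil B/(2\alpha)\rceil\}$. As in [3], we let rare bad rounds cancel the drift of the good ones. Let the $\xi_t$ be independent, equal to $-1$ with probability $\alpha/(1+\alpha)$ and to $\alpha$ otherwise. The hint is always $e_1$. Set

$$c_t=\tfrac12(\xi_te_1+\epsilon_te_2)$$

if $t\le m$ and fewer than $B$ of the earlier $\xi_s$ equal $-1$. Otherwise set $c_t=0$.

At most $B$ hints are bad, and the learner's expected cost is zero. By Markov's inequality, the costs stop before round $m$ with probability at most $(m-1)\alpha/B\le1/2$. This event is independent of the signs. Hence $\mathbb E\|c_{1:n}\|\ge c\sqrt m\ge c\min\{\sqrt n,\sqrt{B/\alpha}\}$.

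*Many hints.* Suppose that $K$ is below a large absolute constant, or that $K<\alpha^{-9}$ and $n\ge\alpha^{-3}$. Then $\sqrt{\log K}\le C\log(e+\alpha^2n)$, and the first instance suffices. We may therefore assume that $K$ is large and $K\ge\alpha^{-9}$.

Let $m$ be the power of two in $(\alpha^{-2},2\alpha^{-2}]$, and let $b=\lfloor\log_2(K/m^4)\rfloor$. Since $K/m^4\ge K^{1/9}/16$, we have $b\ge c\log K$.

Take a list of $m^4$ vectors $\zeta\in\{\pm1\}^m$ such that a random member has uniform, four-wise independent coordinates. The standard construction takes one bit of each value of a polynomial of degree at most three over the field with $m$ elements. For $p\in\mathbb R^m$, we have $\mathbb E\langle\zeta,p\rangle^2=\|p\|^2$ and $\mathbb E\langle\zeta,p\rangle^4\le3\|p\|^4$. Hölder's inequality then gives

$$\mathbb E|\langle\zeta,p\rangle|\ge\|p\|/\sqrt3\ge\|p\|_1/\sqrt{3m}.$$

Consider the $m^42^b\le K$ vectors $(\tau_1\zeta,\dots,\tau_b\zeta)\in\{\pm1\}^{bm}$, where $\tau\in\{\pm1\}^b$. Their largest inner product with $p=(p_1,\dots,p_b)\in\mathbb R^{bm}$ is at least

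$$\mathbb E\sum_i|\langle\zeta,p_i\rangle|\ge\frac\alpha3\|p\|_1.$$

By separation, their convex hull contains $[-\alpha/3,\alpha/3]^{bm}$.

Use these vectors, times $e_1$, as the hint sequences, padding with zeros as needed. Let $c_t=\epsilon_te_1/3$ for $t\le\min(n,bm)$, and $c_t=0$ afterwards. For every sign pattern, some $\lambda$ has $h_t(\lambda)=\alpha c_t$ whenever $c_t\ne0$. Thus $B_{[n]}(\alpha)=0$. The hints carry no information about the signs, so the expected regret is at least

$$c\sqrt{\min(n,bm)}\ge c\min\{\sqrt n,\sqrt{\log K}/\alpha\}.\qquad∎$$

*Proof of Corollary 2.* For the upper bound, apply Theorem 1 with every $\alpha_j=\alpha$, and use concavity. For the lower bound, apply Theorem 11 to $S$ segments of length at least $\lfloor T/S\rfloor$, with $B_j=\lfloor B/S\rfloor$. The rounding is harmless because $\sqrt{B/(S\alpha)}\le\sqrt{B_j/\alpha}+1/\alpha$. ∎

## 6 Conclusion

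For OLO on the ball with one hint per round, not knowing the switching times or the local quality of the hints costs only a constant factor. With many hints, our bounds also match, except possibly when $K<\alpha^{-9}$ and a segment is shorter than $\alpha^{-3}$. The exact dependence on $K$ in that range remains open. We have also not optimized the constants, or determined whether all the logarithmic factors in Theorem 3 are necessary.

## A Deferred Proofs from Section 3

*Proof of Lemma 4.* Fix $J$, and measure lengths in cells. Call a piece $Q\subseteq J$ *admissible* if it is a single cell, or if $J$ contains at least $|Q|$ cells on each side of $Q$. Any two pieces are nested or disjoint, so the maximal admissible pieces tile $J$. The first and last tiles are single cells.

Suppose that adjacent tiles $Q$ and $Q'$ had $|Q'|\le|Q|/4$. The parent of $Q'$, meaning the piece of the next rank that contains it, would be adjacent to $Q$ and have length at most $|Q|/2$. Since $Q$ is admissible, this parent would be admissible too, contradicting maximality. So adjacent ranks differ by at most one, and the tiles define accounts.

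If $J$ has at least $3|Q|$ cells on both sides of $Q$, then the parent of $Q$ is admissible. Each tile therefore has fewer than $3|Q|$ cells of $J$ on one of its sides. This allows at most six tiles of each rank.

It remains to compare weights. The total weight at the start of round $t$ is at most $(1+t^{-2})W_{t-1}$. Since $\prod_{t\ge1}(1+t^{-2})<4$,

$$W_{t_2}\le4W_{t_1-1}\prod_{t\in H}\bar\phi_t .$$

Before round $t_1$, the pool holds at least $e^{-2\chi(H)}W_{t_1-1}$. Follow this weight through the chosen accounts. It is multiplied by $\pi_{g_J}$ on entering $J$, by $\phi_t$ in round $t$, and by $1/4$ on leaving a tile. If there are $N$ tiles in total, then

$$W_{t_2}\ge e^{-2\chi(H)}\,W_{t_1-1}\,4^{-N}\prod_J\pi_{g_J}\prod_{t\in H}\phi_t .$$

Combine the two bounds, take logarithms, and use $N+1\le C\sum_J\log(1+m_J)$. ∎

*Proof of Lemma 5.* On $\mathbb B$ we have $\|\nabla f_t\|\le2a_t\|c_t\|$, and hence $\|\nabla f_t\|^2\le4\theta\sigma_t$. The Hessian of $f_t$ is $\sigma_t$ times the identity. Thus $\exp(-f_t/(4\theta))$ is concave on $\mathbb B$, and the tracker's average factor satisfies

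$$f_t(y_t)\le-4\theta\log\bar\phi_t .$$

By (3), the sum of $\sigma_t$ over a $k$-block is at most $2\theta$. So its sum over a warm cell is at most $3\theta$, and is at least $\theta$ if the cell is finished.

Split each $J\in\mathcal P$ into a *body*, made of the finished warm cells contained in $J$, and at most two *ends*. Each end is a run inside a single warm cell. Apply Lemma 4 with the warm option on the bodies and the plain option on the ends. It shows that $\sum_tf_t(y_t)$ exceeds the loss of the chosen accounts by at most $C\theta\operatorname{len}(\mathcal P)$. We now compare these accounts with $u=u_J$.

On an end, (1) bounds their regret by $2\theta+2\cdot3\theta=8\theta$.

On the body, let $Q_1,\dots,Q_N$ be the tiles, so that $N\le C\log(1+m_J)$. Let $\kappa_i$ be the parameter used on $Q_i$, and put

$$z_i=z_{Q_i},\qquad D_i=\tfrac14\sigma(Q_i)\|z_i-u\|^2,$$

with $z_0=0$. Strong convexity gives

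$$\sum_{t\in Q_i}f_t(z_i)\le\sum_{t\in Q_i}f_t(u)-2D_i.$$

We also have $\sigma(Q_i)\le24\kappa_i$. Applying (2) with comparator $z_i$, the regret on $Q_i$ against $u$ is at most

$$\frac{\kappa_i}2\|z_{i-1}-z_i\|^2+2\theta\log25-2D_i .$$

For $i=1$, the first term is at most $\theta/16$. For $i\ge2$, adjacent ranks differ by at most one, so $\kappa_i\le\frac14\min\{\sigma(Q_{i-1}),\sigma(Q_i)\}$. The first term is then at most $D_{i-1}+D_i$. When we sum over $i$, these terms are absorbed by the terms $-2D_i$. The regret on the body is therefore at most $C\theta N\le C\theta\log(1+m_J)$. Summing over $J$ proves the lemma. ∎
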